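# On the Saturation of Quantum Circuit Learning: A Square-Root Law for Circuit Size

Claude

*Autonomous unpublished manuscript*

A basic quantum learning model encodes its input once into $n$ qubits, applies a circuit, and measures one qubit. Simulations suggest that such models stop improving long before the circuit has the $4^n$ parameters of a general measurement. In this article, we locate this saturation for additive accuracy $\varepsilon$ and circuits with ancillas. We prove that every two-outcome measurement on $n$ qubits is reproduced within $\varepsilon$, simultaneously on all states preparable with $s$ gates, by a circuit with $2^n\,\mathrm{poly}(n,s,1/\varepsilon)$ gates. The factor $2^n$ is necessary up to polynomial factors. The proof rests on a classifier that needs no optimization and applies one small rotation per training example. With $N$ examples, its expected single-shot error exceeds that of the best circuit of any depth by at most $O(\sqrt{r\log N/N})$ plus the weight of the data outside its $r$ principal directions. For pure-state encodings of polynomial size, and in the worst case over tasks, we deduce that unitarity alone prevents overfitting with polynomially many examples if and only if performance saturates at polynomial circuit size.

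CCS Concepts: • **Computing methodologies** → **Machine learning**; • **Theory of computation** → **Quantum complexity theory**

Additional Key Words and Phrases: Expressibility, overfitting, circuit size, Helstrom measurement

## 1 INTRODUCTION

### 1.1 Background

Mitarai et al. [2] introduced quantum circuit learning (QCL) and conjectured that unitarity acts as a regularizer. Chen et al. [1] tested this conjecture with the hardware-efficient ansatz (HEA). They observed that expressibility and generalization error both saturate with depth, and proposed that the first effect causes the second. They also noted that parameter counting predicts saturation only at a depth of order $4^n/n$, far beyond the observed value.

Their explanation is an upper bound on the Vapnik-Chervonenkis (VC) dimension that stops growing once the light cone covers the register. A constant upper bound, however, does not show that deeper circuits have nothing more to offer. This leaves two questions. At what size can a circuit do everything that deeper circuits can do on the encoded data? And is this saturation the same phenomenon as the absence of overfitting?

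### 1.2 Our Results

We answer both questions for models that upload the data once, at additive accuracy $\varepsilon$, counting two-qubit gates and allowing ancillas.

1. **One rotation per example is enough.** An explicit circuit built from the training examples nearly matches the single-shot accuracy of the best measurement. Its statistical rate is optimal up to a factor $\sqrt{\log N}$. Nothing is assumed about the labels, the overlaps of the states, or any condition number (Theorem 1).
2. **Expressibility saturates at the square root of the parameter count.** On states preparable with $s$ gates, every observable can be replaced by a circuit with $2^n\,\mathrm{poly}(n,s,1/\varepsilon)$ gates (Theorem 3). For classification with polynomial-size encodings and $2^{-n/2}\le\varepsilon\le1/7$, the worst-case critical size is $2^n/\varepsilon^2$ up to factors polynomial in $n$ (Theorem 4).
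3. **Saturation and regularization are equivalent.** For pure encodings of polynomial size, and in the worst case over tasks, both occur at polynomial cost exactly when the encoded states lie near a subspace of polynomial dimension (Corollary 6). For the encoding of [1] with a fixed number $d$ of features and fixed accuracy, this dimension is $\Theta(n^{d/2})$.

### 1.3 Related Works

Cheng et al. [4] show that the sample complexity of learning a measurement is linear in the dimension. Banchi et al. [5] bound the generalization error through the encoded ensemble. The upper bound in our Theorem 5(a) is a variant of these results. They do not provide a small circuit for the learned measurement, and general synthesis uses order $4^n$ gates [3]. Caro et al. [6] prove that few gates imply good generalization. Theorem 5(b) goes in the opposite direction.

Lloyd et al. [8, 9] implement the optimal measurement of Helstrom [7] by density matrix exponentiation and phase estimation. In dimension $r$ this requires an evolution time of order $r$. The cost of density matrix exponentiation [10], like the standard bound for randomized product formulas [11], is quadratic in that time. Block-encoding methods, such as the trace distance algorithm of Wang and Zhang [12], make a number of queries to a superposition of the data that grows with $r$. Without quantum random access memory, each query costs a pass over the data.

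The closest work is the oracle sketching of Zhao et al. [13], from which we take the idea of one small rotation per example. They construct oracles for Boolean functions, vectors, and sparse matrices from nearly linearly many samples, and apply them to sparse, well-conditioned least-squares classification. We treat arbitrary overlapping states and compete with all measurements. To do so, we do not approximate an oracle or an evolution. We compute the mean observable exactly and bound its score by a trace inequality.

We also use the classical functional calculus for contractions [14], the minimax view of boosting [15], and the Frank-Wolfe method [16].

### 1.4 Organization

Section 2 defines the models, the classifier, and two complexity measures. Section 3 states and discusses the results, and Section 4 concludes. The proofs are in the appendices.

## 2 METHODS

### 2.1 Circuit Model

A *gate* is an arbitrary unitary on at most two qubits. Ancillas start in $|0\rangle$. An encoding $x\mapsto\rho_x$ into $n$ qubits has *size* $s$ if each $\rho_x$ is prepared by a known circuit with at most $s$ gates, whose ancillas are discarded. It is *pure* if no ancillas are used, so that $\rho_x$ is the state $|\psi_x\rangle=U_{\rm in}(x)|0^n\rangle$. The encoding of [1], for $x\in[-1,1]^d$ and $d$ dividing $n$, is
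$$|\psi_x\rangle=\bigotimes_{j=1}^d\Big(R_Z(\arccos x_j^2)\,R_Y(\arcsin x_j)|0\rangle\Big)^{\otimes n/d}\tag{1}$$
up to the order of the qubits.

An *observable* is a Hermitian operator $A$ on $n$ qubits with $\|A\|\le1$. A circuit followed by a measurement of $Z$ on one qubit has expected output $\mathrm{Tr}(A\rho_x)$ for some observable $A$. Circuits of unlimited size realize all observables.

### 2.2 Problem Formulation: Classification and Regression

A *task* is a distribution of examples $(x,y)$ with $y\in[-1,1]$. Put
$$H=\mathbb E[y\rho_x],\qquad \bar\rho=\mathbb E[\rho_x].$$
The *score* of $A$ is $S(A)=\mathrm{Tr}(HA)$, and the optimal score is $S^*=\|H\|_1$. For labels $\pm1$, a single shot misclassifies with probability $(1-S(A))/2$. For regression we use the loss $\mathcal L(A)=\mathbb E(y-\mathrm{Tr}A\rho_x)^2$.

### 2.3 The Phase Classifier

Let $N\ge2$ be a power of two and let $\eta>0$. Given examples $(x_t,y_t)$ for $1\le t<N$, put $U_t=\exp(i\eta y_t\rho_{x_t})$. The *phase classifier* acts on an input state as follows.

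1. Prepare a clock register in the state $N^{-1/2}\sum_{t=0}^{N-1}|t\rangle$.
2. For $t=N-1,N-2,\dots,1$, in this order, apply $U_t$ to the input if the clock is at least $t$.
3. Measure the clock in the basis $N^{-1/2}\sum_te^{it\theta_j}|t\rangle$, where $\theta_j=(2j+1)\pi/N$ and $0\le j<N$. Output $c_j=1$ if $j<N/2$, and $c_j=-1$ otherwise.

This is phase estimation with a different unitary in every time slot. Once the examples are drawn, the circuit is fixed and can be reused on any input.

### 2.4 Two Measures: Width and Rademacher Complexity

Let $\tau_r$ be the sum of all eigenvalues of $\bar\rho$ except the $r$ largest. For $0<\varepsilon<1$, the *width* $W(\varepsilon)$ of an encoding is the least rank of a projector $P$ such that $\mathrm{Tr}(P\rho_x)\ge1-\varepsilon$ for all $x$. Thus $W(\varepsilon)\le2^n$, and $\tau_{W(\varepsilon)}\le\varepsilon$ for every task.

For independent inputs $x_i$ and independent uniform signs $\sigma_i$, put
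$$R_M=\mathbb E\Big\|\frac1M\sum_{i=1}^M\sigma_i\rho_{x_i}\Big\|_1 .$$
This is the training score that unlimited circuits reach on $M$ random labels, for which the true score is zero. Conversely, by symmetrization and contraction [17], the expected largest excess of test loss over training loss is $O(R_M)$ for both losses of Section 2.2 and any labels. Hence $R_M$ measures overfitting when unitarity is the only constraint.

The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log(2nr/\varepsilon)$.

## 3 RESULTS AND DISCUSSION

### 3.1 Performance of the Phase Classifier

**Theorem 1.** *Let $\ell=2+\ln N$, let $r\ge1$ be an integer with $r\ell\le N$, and set $\eta=2\sqrt{r/(N\ell)}$. For every encoding and every task, the observable $A$ of the phase classifier built from $N-1$ independent examples satisfies*
$$\mathbb E\,[S^*-S(A)]\le3\sqrt{\frac{r\ell}{N}}+\tau_r .$$
*For a pure encoding of size $s$, the circuit has $O(N(n+s+\log N))$ gates and $O(n+\log N)$ ancillas. For any encoding of size $s$ and $0<\delta\le1/2$, the observable can be implemented within operator norm $\delta$ with $O(N(n+s)\log(N/\delta))$ gates.*

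For $r$ orthogonal encoded states, the problem is agnostic learning of a class of VC dimension $r$. No learner can then improve on the worst-case rate $\sqrt{r/N}$ [17].

The order of the rotations is what makes the proof work. When two clock values interfere, the rotations they share cancel exactly. The mean observable is therefore a trigonometric polynomial in the contraction $K=\mathbb EU_t$. Its loss in score depends on the nonunitarity of $K$ only through $\mathrm{Tr}(1-K^\dagger K)\le\eta^2$, which does not involve the dimension.

Repeating the construction on residuals solves regression.

**Corollary 2.** *In the setting of Theorem 1, $T$ rounds with $N-1$ fresh examples each, and one run of the current circuit per example, produce a mixture $A_T$ of $T$ phase classifiers with*
$$\mathbb E\,\mathcal L(A_T)-\min_O\mathcal L(O)\le12\sqrt{\frac{r\ell}{N}}+4\tau_r+\frac{16}{T+2},$$
*where the minimum is over all observables.*

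### 3.2 Saturation of the Expressibility

**Theorem 3.** *Consider an encoding of size $s$, let $0<\varepsilon<1$, and put $r=W(\varepsilon)$. For every observable $O$ there exists a circuit with $\tilde O(n(n+s)r/\varepsilon^4)$ gates whose observable $A$ satisfies*
$$|\mathrm{Tr}(A\rho_x)-\mathrm{Tr}(O\rho_x)|\le4\varepsilon\quad\text{for all }x.$$
*If a new circuit may be drawn from a fixed distribution for each shot, $\tilde O((n+s)r/\varepsilon^2)$ gates suffice.*

*In particular, every observable on $n$ qubits is reproduced within $\varepsilon$, on all states preparable with $s$ gates, by one circuit with $2^n\,\mathrm{poly}(n,s,1/\varepsilon)$ gates.*

The approximation is uniform, so it preserves every thresholded prediction whose margin exceeds $4\varepsilon$. Some restriction on the states is necessary: approximation within $1/4$ on all states requires $\Omega(4^n/n)$ gates (Appendix A.4).

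### 3.3 Limitation of Smaller Circuits

**Theorem 4.** *There is a constant $c>0$ such that, for all large $n$ and all $2^{-n/2}\le\varepsilon\le1/7$, some task with labels $\pm1$ and a pure encoding of size $O(n^2)$ has the following property. Every circuit with at most $c\,2^n/(n\varepsilon^2)$ gates has score at most $S^*-\varepsilon$.*

Theorem 1 with $r=2^n$ reaches accuracy $\varepsilon$ on this task with $O(n^32^n/\varepsilon^2)$ gates. Up to polynomial factors, the parameter count $4^n$ is therefore needed only at accuracy $2^{-n/2}$. The score is linear, so Theorem 4 also applies to randomly drawn circuits.

### 3.4 Overfitting Issue

**Theorem 5.** *Consider a pure encoding of size $s$, and let $0<\varepsilon<1$.*

*(a) For every input distribution and all $r,M\ge1$,*
$$\tau_M\le R_M\le\sqrt{2r/M}+\tau_r .$$

*(b) Suppose an input distribution has $R_M\le\varepsilon$. Then, for any labels, a phase classifier with $N=O(M\varepsilon^{-2}\log(2M/\varepsilon))$ has expected score at least $S^*-2\varepsilon$.*

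*(c) Let $r=W(\varepsilon)$. Some input distribution has $R_M\ge\varepsilon/e$ for all $M\le r$. Moreover, if $g\ge1$ and $g\ln((n+g)/\varepsilon)\le c\,\varepsilon^2r$, where $c>0$ is an absolute constant, then for some labels on this distribution every circuit with at most $g$ gates has score at most $S^*-\varepsilon/2$.*

Part (b) holds for each distribution separately. Whenever $M$ examples keep unlimited circuits from overfitting, a nearly linear number of rotations already matches those circuits.

**Corollary 6.** *For a sequence of pure encodings of size $\mathrm{poly}(n)$, the following are equivalent.*

*(i) $W(\varepsilon)\le\mathrm{poly}(n,1/\varepsilon)$.*

*(ii) Unitarity regularizes: some $M\le\mathrm{poly}(n,1/\varepsilon)$ gives $R_M\le\varepsilon$ for every input distribution.*

*(iii) Performance saturates: on every task, a circuit with $\mathrm{poly}(n,1/\varepsilon)$ gates has score at least $S^*-\varepsilon$.*

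*In this case the phase classifier attains (iii) in expectation.*

### 3.5 Application to the Hardware-Efficient Ansatz

**Proposition 7.** *For the encoding (1),*
$$(1-\varepsilon)\Big(\frac n{16d}\Big)^{d/2}\le W(\varepsilon)\le\Big(\frac{9n}{\varepsilon}\Big)^{d/2}.$$
*Fix $d$ and $0<\varepsilon<1/3$. The least $M$ with $R_M\le\varepsilon$ for all input distributions is $\Theta(n^{d/2})$. With $O(n)$ extra qubits in $|0\rangle$, the periodic HEA of [1] reproduces every observable within $\varepsilon$ on all inputs at depth $\tilde O(n^{d/2+4})$, and depth $\Omega(n^{d/2-1}/\log n)$ is necessary for this.*

For comparison, the VC bound of [1] is $(2n/d+1)^{2d}$. That bound also covers arbitrarily small margins, which we do not consider. Table 1 summarizes the circuit sizes.

**Table 1. Gates Required to Approach the Optimal Score**

| Encoding | Sufficient on every task | Necessary on some task |
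|---|---|---|
| Size $\mathrm{poly}(n)$, accuracy $2^{-n/2}\le\varepsilon\le1/7$ | $2^n\varepsilon^{-2}\,\mathrm{poly}(n)$ | $\Omega(2^n\varepsilon^{-2}/n)$, for some encoding |
| Pure, size $s$, $r=W(\varepsilon)$ | $\tilde O((n+s)r/\varepsilon^2)$, for accuracy $2\varepsilon$ | $\tilde\Omega(\varepsilon^2r)$, for accuracy $\varepsilon/3$ |
| Encoding (1), fixed $d$ and $\varepsilon<1/3$ | $O(n^{d/2+1}\log n)$ | $\Omega(n^{d/2}/\log n)$ |

## 4 CONCLUSIONS

For efficiently encoded data that are uploaded once, the useful size of a circuit is at most linear in the width of the encoding, up to factors polynomial in $n$ and $1/\varepsilon$. For pure encodings the same width governs overfitting. This proves a general form of the link between saturation and regularization proposed in [1].

The results are asymptotic and do not predict the small critical depths seen in the simulations of [1]. They also do not show that gradient training finds the circuits we construct. For uniform approximation by one fixed circuit, the optimal exponent of $1/\varepsilon$ remains between 2 and 4. Measurements with many outcomes and models that re-upload the data are left open.

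## A APPENDICES

### A.1 Error Bound in Theorem 1

For a trigonometric polynomial $f(\theta)=\sum_k\hat f_ke^{ik\theta}$ and a matrix $K$ with $\|K\|\le1$, define
$$f[K]=\sum_{k\ge0}\hat f_kK^k+\sum_{k>0}\hat f_{-k}(K^\dagger)^k .$$
If $f\ge0$, then $f[K]\ge0$ [14]. Indeed, for $\|K\|<1$,
$$f[K]=\frac1{2\pi}\int_0^{2\pi}f(\theta)\,(1-e^{i\theta}K^\dagger)^{-1}(1-K^\dagger K)(1-e^{-i\theta}K)^{-1}\,d\theta ,$$
and the general case follows by continuity. Put
$$F(u)=\Big|\frac1N\sum_{t=0}^{N-1}e^{itu}\Big|^2,\qquad p(\theta)=\sum_{j=0}^{N-1}c_jF(\theta-\theta_j),\qquad a=\frac4{\pi N}.$$

**Lemma A.1.** *We have $p(\theta)=\sum_{k=1}^{N-1}b_k\sin k\theta$ with $b_k\ge0$ and $\sum_kb_k\le2\ell/\pi$. Moreover,*
$$p(\theta)\sin\theta\ge\max(0,|\sin\theta|-a).$$

*Proof.* We have $\theta_{N-1-j}=2\pi-\theta_j$ and $c_{N-1-j}=-c_j$, so $p$ is odd. The Fourier coefficients of $F$ are $(N-|k|)/N^2$. Hence
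$$b_k=\frac{4(N-k)}{N^2}\sum_{j<N/2}\sin k\theta_j=\frac{4(N-k)}{N^2}\,\frac{\sin^2(\pi k/2)}{\sin(\pi k/N)} .$$
This vanishes for even $k$. For odd $k$ it is at most $4/(\pi k)$, because $\sin\pi u\ge\pi u(1-u)$ on $[0,1]$. The sum is therefore at most $\frac4\pi(1+\frac12\ln N)=2\ell/\pi$.

For the inequality it suffices to take $0<\theta<\pi$. For $j<N/2$,
$$F(\theta\mp\theta_j)=\frac{\cos^2(N\theta/2)}{N^2\sin^2((\theta\mp\theta_j)/2)},$$
interpreted by continuity. Since $\sin^2\frac{\theta+\theta_j}2-\sin^2\frac{\theta-\theta_j}2=\sin\theta\sin\theta_j\ge0$, we get $F(\theta-\theta_j)\ge F(\theta+\theta_j)$. Thus $p(\theta)\ge0$.

Next, $\sum_{j=0}^{N-1}F(\theta-\theta_j)=1$. The points $\theta_j$ with $j<N/2$ are the midpoints of a partition of $[0,\pi]$ into intervals of length $2\pi/N$. Convexity of $\csc^2$ on $(0,\pi)$ gives
$$1-p(\theta)=2\sum_{j<N/2}F(\theta+\theta_j)\le\frac1{\pi N}\int_0^\pi\csc^2\frac{\theta+u}2\,du=\frac a{\sin\theta}.\qquad\square$$

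**Lemma A.2.** *Let $\|K\|\le1$, and let $J=(K-K^\dagger)/2i$ have eigenvalues $\mu_i$. Then*
$$\|J\|_1-\mathrm{Tr}(J\,p[K])\le\sum_i\min(|\mu_i|,a)+\frac\ell\pi\,\mathrm{Tr}(1-K^\dagger K).$$

*Proof.* Let $h(\theta)=p(\theta)\sin\theta$. By Lemma A.1, the polynomials $h$ and $h\pm\sin\theta+a$ are nonnegative. Hence $h[K]\ge0$ and $h[K]\ge\pm J-a$. Taking the trace in an eigenbasis of $J$ gives
$$\mathrm{Tr}\,h[K]\ge\sum_i\max(0,|\mu_i|-a)=\|J\|_1-\sum_i\min(|\mu_i|,a).$$
Using $2\sin\theta\sin k\theta=\cos(k-1)\theta-\cos(k+1)\theta$ for the first line below, and direct expansion for the second,
$$\mathrm{Tr}\,h[K]=\frac12\sum_kb_k\,\mathrm{Re}\,\mathrm{Tr}(K^{k-1}-K^{k+1}),$$
$$\mathrm{Tr}(J\,p[K])=\frac12\sum_kb_k\,\mathrm{Re}\,\mathrm{Tr}(K^\dagger K^k-K^{k+1}).$$
The difference is $\frac12\sum_kb_k\,\mathrm{Re}\,\mathrm{Tr}\big((1-K^\dagger K)K^{k-1}\big)$. Since $1-K^\dagger K\ge0$ and $\|K^{k-1}\|\le1$, it is at most $\frac\ell\pi\mathrm{Tr}(1-K^\dagger K)$. $\square$

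*The mean observable.* On clock value $t$, the classifier applies $V_t=U_1U_2\cdots U_t$, with $V_0=1$. Its observable is
$$A=\frac1{N^2}\sum_jc_j\sum_{u,t=0}^{N-1}e^{-i(t-u)\theta_j}V_u^\dagger V_t .$$
For $u<t$ we have $V_u^\dagger V_t=U_{u+1}\cdots U_t$. By independence, its expectation is $K^{t-u}$, where $K=\mathbb E\exp(i\eta y\rho_x)$. The terms with $u>t$ are the adjoints. Therefore
$$\mathbb EA=p[K].$$

*Estimates on $K$.* First, $(1-K)^\dagger(1-K)\ge0$ gives
$$\mathrm{Tr}(1-K^\dagger K)\le\mathrm{Tr}(2-K-K^\dagger)=2\,\mathbb E\,\mathrm{Tr}(1-\cos(\eta y\rho_x))\le\eta^2.$$
Second, $J=\mathbb E\sin(\eta y\rho_x)$ satisfies
$$\|J-\eta H\|_1\le\eta^3/6,\qquad-\eta\bar\rho\le J\le\eta\bar\rho .$$
Let $Q$ project onto the complement of the top $r$ eigenvectors of $\bar\rho$. The last inequalities give $\|QJQ\|_1\le\eta\tau_r$. The matrix $J-QJQ$ has rank at most $2r$. By Weyl's inequality, the $(2r+i)$-th singular value of $J$ is at most the $i$-th singular value of $QJQ$. Hence
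$$\sum_i\min(|\mu_i|,a)\le2ra+\eta\tau_r .$$

*Conclusion.* Apply Lemma A.2, divide by $\eta$, and replace $J/\eta$ by $H$ in both terms on the left. Since $\|\mathbb EA\|\le1$, this yields
$$\|H\|_1-\mathrm{Tr}(H\,\mathbb EA)\le\frac{8r}{\pi N\eta}+\tau_r+\frac{\ell\eta}\pi+\frac{\eta^2}3 .$$
Put $z=\sqrt{r\ell/N}\le1$. Then $\eta=2z/\ell\le z$, and the right side is at most $(4/\pi+2/\pi+1/3)z+\tau_r\le3z+\tau_r$. $\square$

### A.2 Gate Counts in Theorem 1

Computing and uncomputing the condition "clock $\ge t$" takes $O(\log N)$ gates and ancillas. For a pure encoding,
$$U_t=U_{\rm in}(x_t)\,e^{i\eta y_t|0^n\rangle\langle0^n|}\,U_{\rm in}(x_t)^\dagger .$$
Only the middle factor needs the control, and it costs $O(n)$ gates and reusable ancillas. The readout applies $|t\rangle\mapsto e^{-i\pi t/N}|t\rangle$ and an inverse Fourier transform, and then measures the leading bit. This costs $O(\log^2N)$ gates.

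For general encodings we use a result of Low and Chuang [18]. If $s$ gates prepare a purification of an $n$-qubit state $\rho$, then for $|u|\le1$ the controlled unitary $e^{iu\rho}$ can be implemented within operator norm $\delta'\le1/2$, on inputs with clean ancillas, with $O((n+s)\log(1/\delta'))$ gates. Errors add along the circuit, so $\delta'=\delta/(2N)$ changes the observable by at most $\delta$. $\square$

### A.3 Regression and Uniform Approximation

*Proof of Corollary 2.* Start with $A_0=0$, a fair coin. In round $t\ge0$, run the circuit for $A_t$ once on each fresh example, obtaining $z\in\{\pm1\}$, and replace the label $y$ by $(y-z)/2$. Let $B_t$ be the phase classifier for these labels, and set
$$A_{t+1}=(1-\gamma_t)A_t+\gamma_tB_t,\qquad\gamma_t=\frac2{t+2}.$$
Given $A_t$, the relabeled task has the same $\bar\rho$. Its operator $H_t=\frac12\mathbb E[(y-\mathrm{Tr}A_t\rho_x)\rho_x]$ satisfies $\nabla\mathcal L(A_t)=-4H_t$. Hence
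$$\mathcal L(A_{t+1})\le\mathcal L(A_t)-4\gamma_t\mathrm{Tr}\,H_t(B_t-A_t)+4\gamma_t^2 .$$
Let $O$ minimize $\mathcal L$, and let $\Delta$ be the bound in Theorem 1. Conditionally on $A_t$, we have $\mathbb E\,\mathrm{Tr}(H_tB_t)\ge\mathrm{Tr}(H_tO)-\Delta$. Convexity gives $4\,\mathrm{Tr}\,H_t(O-A_t)\ge\mathcal L(A_t)-\mathcal L(O)$. Thus $e_t=\mathbb E\mathcal L(A_t)-\mathcal L(O)-4\Delta$ obeys
$$e_{t+1}\le(1-\gamma_t)e_t+4\gamma_t^2 .$$
Induction gives $e_T\le16/(T+2)$ for $T\ge1$. $\square$

*Proof of Theorem 3.* Let $\mathcal S$ be the closure of the set of encoded states. Taking the closure preserves the width. It also preserves the size and purity of the encoding, since circuits with $s$ gates have finitely many layouts and compact parameter sets.

Choose a power of two $N=O(r\varepsilon^{-2}\log(2r/\varepsilon))$ with $3\sqrt{r\ell/N}\le\varepsilon$. Let $\mathcal A$ be the convex hull of the observables of all phase classifiers built from $N-1$ states of $\mathcal S$ with labels $\pm1$. Let $\mathcal H$ be the convex hull of $\{\pm\rho:\rho\in\mathcal S\}$. Both sets are compact and convex.

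Every $H\in\mathcal H$ comes from a task on $\mathcal S$, and that task has $\tau_r\le\varepsilon$. By Theorem 1, some $A\in\mathcal A$ has $\mathrm{Tr}(HA)\ge\|H\|_1-2\varepsilon\ge\mathrm{Tr}(HO)-2\varepsilon$. The minimax theorem now gives
$$\max_{A\in\mathcal A}\min_{H\in\mathcal H}\mathrm{Tr}\,H(A-O)=\min_{H\in\mathcal H}\max_{A\in\mathcal A}\mathrm{Tr}\,H(A-O)\ge-2\varepsilon .$$
Taking $H=\pm\rho$ shows that a maximizer $\bar A$ satisfies $|\mathrm{Tr}\,\rho(\bar A-O)|\le2\varepsilon$ on $\mathcal S$. It is a mixture of phase classifiers. Implementing each within $\varepsilon$ proves the statement for randomly drawn circuits.

Now draw $A_1,\dots,A_k$ independently from this mixture. Since $\|A_i-\bar A\|\le2$, the matrix Hoeffding inequality [19, Theorem 1.3] gives
$$\Pr\Big[\Big\|\frac1k\sum_iA_i-\bar A\Big\|\ge\varepsilon\Big]\le2^{n+1}e^{-k\varepsilon^2/32}.$$
This is less than one for a power of two $k=O(n/\varepsilon^2)$. Fix a successful draw.

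Prepare a selector register in uniform superposition over $k$ values. Run the $k$ lists of rotations on a common clock, with the $i$-th list also controlled on selector value $i$. The resulting observable is $\frac1k\sum_iA_i$. By Appendix A.2, its $kN$ rotations can be implemented with total error $\varepsilon$ using $\tilde O(kN(n+s))$ gates. The errors sum to $4\varepsilon$. For a pure encoding the circuit has $O(n+\log(1/\varepsilon))$ ancillas.

For the last statement, apply this with accuracy $\varepsilon/4$ to the set of all states preparable with $s$ gates, whose width is at most $2^n$. $\square$

### A.4 Circuit Size Lower Bounds

We use a standard covering argument, as in [6].

**Lemma A.3.** *For $g\ge1$ and $0<\delta\le1/2$, the observables of circuits with at most $g$ gates have a $\delta$-net in operator norm of cardinality $e^\Lambda$, where $\Lambda=O(g\ln((n+g)/\delta))$.*

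*Proof.* At most $2g+1$ ancillas matter, so there are at most $(n+2g+1)^{2g+1}$ choices of layout and output qubit. A volume bound gives a $\delta/(2g)$-net of $U(4)$ with at most $(1+4g/\delta)^{32}$ elements. Rounding all gates changes the observable by at most $\delta$. $\square$

The observables form the unit ball of a real normed space of dimension $4^n$, so any $1/2$-net of them has at least $2^{4^n}$ elements. With $\delta=1/4$, the lemma gives the bound $\Omega(4^n/n)$ quoted in Section 3.2.

We also use Massart's lemma [17]: for $e^\Lambda$ vectors $v$ of Euclidean norm at most $B$ and uniform signs $y$, we have $\mathbb E\max_v\langle y,v\rangle\le B\sqrt{2\Lambda}$.

*Proof of Theorem 4.* Put $D=2^n$ and $b=\lfloor1/(48\varepsilon^2)\rfloor$. Then $1\le b\le D$ and $b\ge1/(96\varepsilon^2)$. There exist $D+1$ mutually unbiased bases of stabilizer states [20], and each such state is prepared by $O(n^2)$ gates [21]. Take $b$ of these bases, with states $\rho_{u,i}$. Use the uniform distribution on them, and choose their labels $y_{u,i}$ as independent uniform signs. Then
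$$H=\frac X{bD},\qquad X=\sum_{u=1}^bZ_u,\qquad Z_u=\sum_{i=1}^Dy_{u,i}\rho_{u,i}.$$

The $Z_u$ are independent, symmetrically distributed Hermitian unitaries. A product in which some index occurs an odd number of times has mean zero. Hence $\mathbb E\,\mathrm{Tr}X^2=bD$ and $\mathbb E\,\mathrm{Tr}X^4\le3b^2D$. Hölder's inequality gives
$$\mathbb ES^*\ge\frac1{bD}\,\frac{(\mathbb E\,\mathrm{Tr}X^2)^{3/2}}{(\mathbb E\,\mathrm{Tr}X^4)^{1/2}}\ge\frac1{\sqrt{3b}}\ge4\varepsilon .$$

Write an observable as $A=\alpha1+A_0$, with $|\alpha|\le1$ and $A_0$ traceless. Traceless matrices that are diagonal in different mutually unbiased bases are orthogonal in the Hilbert-Schmidt inner product. Therefore
$$\sum_{u,i}(\mathrm{Tr}A_0\rho_{u,i})^2\le\mathrm{Tr}A_0^2\le D .$$
Apply Lemma A.3 with $\delta=\varepsilon$, bound the scalar part using $\mathbb E|\sum y_{u,i}|\le\sqrt{bD}$, and apply Massart's lemma to the traceless part. The expected best score of a circuit with at most $g$ gates is then at most
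$$\varepsilon+\frac1{\sqrt{bD}}+\frac1b\sqrt{\frac{2\Lambda}D}.$$
The second term is at most $\varepsilon$ when $D\ge96$. For $g=\lfloor cD/(n\varepsilon^2)\rfloor$ we have $\ln((n+g)/\varepsilon)=O(n)$, so $\Lambda=O(cD/\varepsilon^2)$. The third term is thus at most $\varepsilon$ for small $c$.

The expected gap between $S^*$ and the best score is at least $\varepsilon$, so some labeling has this gap. $\square$

### A.5 Overfitting Bounds

*Proof of Theorem 5.* (a) Let $X=\sum_i\sigma_i\rho_{x_i}$, and take $Q$ as in Appendix A.1. The matrix $X-QXQ$ has rank at most $2r$ and Hilbert-Schmidt norm at most $\|X\|_2$. Hence
$$\|X\|_1\le\sqrt{2r}\,\|X\|_2+\sum_i\mathrm{Tr}(Q\rho_{x_i}).$$
Since $\mathbb E\|X\|_2^2=M$, the upper bound follows.

For the lower bound, apply Gram-Schmidt to $\psi_{x_1},\dots,\psi_{x_M}$ to obtain $v_1,\dots,v_M$, with $v_i=0$ at a dependent step. Test $X$ against the observable $\sum_i\sigma_i|v_i\rangle\langle v_i|$. Averaging over the signs gives
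$$R_M\ge\frac1M\sum_i\mathbb E|\langle v_i|\psi_{x_i}\rangle|^2=\frac1M\sum_i\mathbb E\,\mathrm{Tr}\big((1-P_{i-1})\bar\rho\big)\ge\tau_M .$$
Here $P_{i-1}$ projects onto the span of the first $i-1$ states. It is independent of $x_i$ and has rank less than $M$.

(b) By (a), $\tau_M\le\varepsilon$. Apply Theorem 1 with $r=M$.

(c) By the definition of width, we can successively choose encoded states $\psi_1,\dots,\psi_r$ whose Gram-Schmidt vectors satisfy $|\langle v_j|\psi_j\rangle|^2>\varepsilon$. Use the uniform distribution on these states.

In a sample of size $M\le r$, let $z_j$ be the sign attached to $\psi_j$ if that state is drawn exactly once, and let $z_j=0$ otherwise. Test against $\sum_jz_j|v_j\rangle\langle v_j|$. Cross terms vanish on averaging over the signs, so
$$R_M\ge\varepsilon(1-1/r)^{M-1}\ge\varepsilon/e .$$

Next give the $r$ states independent uniform labels $y_j$. The observable $\sum_jy_j|v_j\rangle\langle v_j|$ shows that $\mathbb ES^*\ge\varepsilon$. By Lemma A.3 with $\delta=\varepsilon/4$ and Massart's lemma, the expected best score with $g$ gates is at most $\varepsilon/4+\sqrt{2\Lambda/r}$. For small $c$ this is at most $\varepsilon/2$, so some labeling has the stated gap. $\square$

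*Proof of Corollary 6.* Under (i), apply Theorems 5(a) and 1 with $r=W(\varepsilon/2)$. This gives (ii), (iii), and the final statement. If (ii) holds with $M$ examples at accuracy $\varepsilon/3$, then Theorem 5(c) gives $W(\varepsilon)<M$. If (iii) holds with $g\ge1$ gates at accuracy $\varepsilon/3$, it gives $c\,\varepsilon^2W(\varepsilon)<g\ln((n+g)/\varepsilon)$. $\square$

### A.6 Proof of Proposition 7

*Upper bound on the width.* In (1), each of the two rotation angles has total variation $\pi$ as $x_j$ runs over $[-1,1]$. The Bloch vector therefore traces a curve of length at most $2\pi$. Choose at most $\lceil\frac\pi2\sqrt{n/\varepsilon}\rceil\le3\sqrt{n/\varepsilon}$ points such that every point of the curve is within angle $2\sqrt{\varepsilon/n}$ of one of them.

Rounding each feature to these points leaves a fidelity of at least $(1-\varepsilon/n)^n\ge1-\varepsilon$. The rounded states span a space of dimension at most $(9n/\varepsilon)^{d/2}$.

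*Lower bound on the width.* Put $k=n/d$, and let $\arcsin x_j$ range over the multiples of $4/\sqrt k$ in $[0,\pi/2]$. There are at least $\pi\sqrt k/8$ values. Two values that are $m$ steps apart give $k$-qubit states with overlap at most $\cos^k(2m/\sqrt k)\le e^{-2m^2}$. Their Gram matrix has norm at most $1+2\sum_{m\ge1}e^{-2m^2}<1.3$, so their average state has norm at most $4/\sqrt k$.

For $d$ independent features, $\|\bar\rho\|\le(16/k)^{d/2}$. A projector capturing weight $1-\varepsilon$ must then have rank at least $(1-\varepsilon)(k/16)^{d/2}$.

*Examples and necessary depth.* The bound $\Theta(n^{d/2})$ follows from Theorem 5(a) with $r=W(\varepsilon/2)$ and from Theorem 5(c) at accuracy $3\varepsilon$. The latter also shows that reproducing some observable within $\varepsilon$ takes $\Omega(n^{d/2}/\log n)$ gates. Each HEA layer has $O(n)$ gates, which gives the lower bound on the depth.

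*Sufficient depth.* The HEA on a ring of $q$ qubits alternates rotations $R_ZR_Y$ on each qubit with the product $E$ of all nearest-neighbor CZ gates. Label the sites $-2,-1,0,\dots,q-3$, and let the first two be spare qubits in $|0\rangle$. We show that any gate on the other sites costs $O(q^2)$ layers.

Since $E^2=1$, a constant number of layers implements arbitrary single-qubit gates. Also,
$$E\,e^{-i\theta Y_j/2}E=e^{-i\theta Z_{j-1}Y_jZ_{j+1}/2}.$$
A constant number of layers therefore implements a rotation about any Pauli string supported on exactly three consecutive sites.

If such a string $G$ anticommutes with a Pauli string $P$, conjugation by $e^{i\pi G/4}$ maps $P$ to $iGP$. Suppose $P$ is nontrivial at site $u$ and trivial at $u-1$ and $u-2$. A string $G$ on these three sites that differs from $P$ at $u$ spreads $P$ to all three. A second string, which agrees with the result at $u-2$ and $u$ and differs at $u-1$, leaves only site $u-1$ occupied among the three. Thus one factor moves one step to the left in $O(1)$ layers.

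Starting from $Z_{j-1}Z_jZ_{j+1}$, we obtain a rotation about $Z_{-1}Z_jZ_{j+1}$ in $O(q)$ layers. Because site $-1$ is in $|0\rangle$, this acts as a $ZZ$ rotation on sites $j$ and $j+1$. A constant number of these rotations and single-qubit gates gives any nearest-neighbor gate, and $O(q)$ swaps bring any two qubits together.

Finally, Theorem 3 at accuracy $\varepsilon/4$ gives a circuit with $\tilde O(n^{d/2+2})$ gates on $q=O(n)$ qubits. Its HEA depth is $\tilde O(n^{d/2+4})$. $\square$
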